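# TWO TOKENS SUFFICE: FROM TOKEN ISOMETRY TO PAIRED ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much invariant theory is needed to derive attention from symmetry? A recent theorem states that an analytic potential invariant under unitary mixing of tokens generates, to leading order, a linear feed-forward branch and paired linear self-attention. Its proof cites the classification of unitary tensor invariants, builds an operator by polarization, and extracts heads by a rank factorization. We give a self-contained proof that needs none of these steps. Token phases force each quartic monomial to involve at most two tokens. Merging two equal tokens then shows that the two-token interaction determines the whole quartic term. Its coefficients are the attention weights, and the product rule pairs the heads. The argument gives the full theorem, for every feature width and every sequence length $N\ge2$, with the same remainders and head bound.

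## 1 INTRODUCTION

A Transformer block combines a token-wise map with an interaction between pairs of tokens (Vaswani et al., 2017). Such interactions can be obtained by differentiating a suitably chosen energy (Ramsauer et al., 2021; Hoover et al., 2023). *Transformers as Effective Fields* (Anonymous, 2026) shows that at low order no choice is needed. Its main result, Theorem 5 together with the normal form in its Lemma 4, states that every analytic potential with $V(PX)=V(X)$ for all unitary $P$ satisfies

$$\frac{\partial V}{\partial X^*}=XA+\frac12\sum_{h=1}^{r}\big(XB_hX^*XC_h+XC_hX^*XB_h\big)+O(\|X\|_{\mathrm F}^5),$$

with $r$ at most the square of the feature width.

The original derivation passes through the Gram matrix $X^*X$. The key step, that the quartic term is a polynomial in this matrix, rests on a citation to Weyl (1939). Several linear-algebraic constructions then convert that polynomial into attention heads.

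We work with the tokens themselves. Attention is a sum over pairs of tokens, including each token paired with itself. Phases and permutations already give the quartic term this form, except possibly for the self-pairs. These are fixed by the rotation $(x,x)\mapsto(\sqrt2\,x,0)$. Testing invariance on such transformations is a classical technique, which we credit in Section 5. Applied directly to the potential, it produces the heads with no further construction.

**Contributions.**

(i) We reduce the quartic potential to a single two-token interaction by inspecting monomials and evaluating at one pair of equal tokens (Lemma 1).

(ii) We deduce the full leading-field theorem (Theorem 2), using only Taylor's theorem, the product rule, and cyclicity of the trace. The heads are explicit: the score matrices are matrix units, and the value–output matrices consist of Taylor coefficients of $V$.

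## 2 BACKGROUND

**Notation.** A state $X\in\mathbb C^{N\times D}$ has rows $x_1,\dots,x_N$, called tokens, and we also write $V(X)=V(x_1,\dots,x_N)$. The feature width $D$ is called $C$ in Anonymous (2026). The indices $\omega,\nu$ label tokens, and $a,b,c,d$ label features. The star denotes conjugate transpose, $G=X^*X$, and $E_{ab}\in M_D(\mathbb C)$ is the matrix with a single $1$ in position $(a,b)$.

### 2.1 Fields and Paired Heads

**Definition 1 (Generated Field).** The field of a complex-valued potential $V$ is the $N\times D$ matrix $\partial V/\partial X^*$ of Wirtinger derivatives $\partial V/\partial\overline{X_{\omega a}}$. Equivalently, the variation of $V$ when $X^*$ moves in direction $Z^*$, with $X$ held fixed, is $\operatorname{Tr}(Z^*\,\partial V/\partial X^*)$.

**Definition 2 (Trace Adjoint and Pairing).** The trace adjoint of a complex-linear operator $\mathsf T$ on $M_D(\mathbb C)$ is defined by $\operatorname{Tr}(M'\,\mathsf T(M))=\operatorname{Tr}(\mathsf T^\sharp(M')M)$ for all $M,M'$. An operator is *paired*, with $r$ pairs, if it has the form

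$$\mathcal L(M)=\frac12\sum_{h=1}^r\big(B_hMC_h+C_hMB_h\big).\tag{1}$$

Since $\operatorname{Tr}(M'B_hMC_h)=\operatorname{Tr}(C_hM'B_hM)$, the trace adjoint exchanges $B_h$ and $C_h$. A paired operator is therefore trace-self-adjoint. The field $XB_hX^*XC_h$ is a linear attention head with score matrix $B_h$ and value–output matrix $C_h$.

## 3 LOW-ORDER FIELDS FROM TWO TOKENS

### 3.1 Axioms

The hypotheses on the family $V=V_\Theta$ are those of Anonymous (2026).

**Axiom 1 (Analyticity).** Near $X=0$, the potential is a convergent power series in $\operatorname{Re}X$ and $\operatorname{Im}X$.

**Axiom 2 (Token Isometry).** $V(PX)=V(X)$ whenever $P\in U(N)$.

**Axiom 3 (Feature Covariance).** The group $U(D)$ acts on the parameters, and $V_{R\cdot\Theta}(XR^*)=V_\Theta(X)$.

**Axiom 4 (Low Complexity).** The coefficients $A$ and $\mathcal L$ of Theorem 2 below can be written as $A=\mathbf W_{\rm in}\mathbf W_{\rm out}^*$, with inner width $D_{\rm MLP}$, and

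$$\mathcal L(M)=\frac1{2\sqrt{D_{\rm A}}}\sum_{h=1}^H\big(B'_hMC'_h+C'_hMB'_h\big),\qquad B'_h=\mathbf Q_h\mathbf K_h^*,\quad C'_h=\mathbf V_h\mathbf O_h^*.$$

The four factors have size $D\times D_{\rm A}$, with $D_{\rm A}\ll D$ and $H\ll D^2$.

**Role of the axioms.** The classification uses only Axioms 1 and 2. Axioms 3 and 4 each enter one supplementary clause. The potential need not be real-valued, and no relation between $N$ and $D$ is assumed.

### 3.2 The Two-Token Form and the Leading Field

**Lemma 1 (Two-Token Form).** *Let $N\ge2$ and assume Axioms 1 and 2. Let $V_k$ be the degree-$k$ Taylor term of $V$. Then $V_k=0$ for odd $k$, and there are matrices $A,B_h,C_h\in M_D(\mathbb C)$ such that*

$$V_2(X)=\sum_\omega x_\omega Ax_\omega^*,\qquad V_4(X)=\frac12\sum_{h=1}^{D^2}\sum_{\omega,\nu}(x_\omega B_hx_\nu^*)(x_\nu C_hx_\omega^*).\tag{2}$$

*Proof.* Each $V_k$ is $U(N)$-invariant, as one sees by comparing powers of the real variable $s$ in $V(sPX)=V(sX)$. Expand $V_k$, uniquely, in monomials in the entries of $X$ and their conjugates.

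*Phases.* Multiplying one token by $e^{i\varphi}$ multiplies a monomial by $e^{i(p-q)\varphi}$, where $p$ and $q$ count its unconjugated and conjugated factors from that token. Hence $p=q$ for every token in every monomial that occurs. So the odd terms vanish, each monomial of $V_2$ involves one token, and each monomial of $V_4$ involves at most two.

*Permutations.* All tokens have the same coefficients, as do all pairs of distinct tokens. This gives the formula for $V_2$, and also

$$V_4(X)=\sum_\omega u(x_\omega)+\frac12\sum_{\omega\ne\nu}w(x_\omega,x_\nu),\tag{3}$$

where $u(x)=V_4(x,0,\dots,0)$ and $w(x,y)=V_4(x,y,0,\dots,0)-u(x)-u(y)=w(y,x)$. Each monomial of $w$ has one unconjugated and one conjugated factor from each of $x$ and $y$. Thus

$$w(x,y)=\sum_{a,b,c,d}t_{abcd}\,x_a\bar y_b\,y_c\bar x_d=\sum_{h}(xB_hy^*)(yC_hx^*),\tag{4}$$

where $h=(a,b)$ takes $D^2$ values, $B_h=E_{ab}$, and $(C_h)_{cd}=t_{abcd}$.

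*Merging.* A rotation by $45^\circ$ of the first two rows sends $(x,x,0,\dots,0)$ to $(\sqrt2\,x,0,\dots,0)$. Since $u$ is homogeneous of degree four,

$$w(x,x)=u(\sqrt2\,x)-2u(x)=2u(x).\tag{5}$$

The first sum in (3) therefore supplies exactly the terms $\omega=\nu$ missing from the second. Substituting (4) gives (2). □

**Theorem 2 (Leading Field; Anonymous, 2026, Lemma 4 and Theorem 5).** *Let $N\ge2$ and assume Axioms 1 and 2.*

*(a) There are a matrix $A$ and a paired, hence trace-self-adjoint, operator $\mathcal L$ with $r\le D^2$ pairs such that*

$$V(X)=V(0)+\operatorname{Tr}(GA)+\tfrac12\operatorname{Tr}(G\mathcal L(G))+O(\|X\|_{\mathrm F}^6),\tag{6}$$

$$\frac{\partial V}{\partial X^*}=XA+X\mathcal L(G)+O(\|X\|_{\mathrm F}^5).\tag{7}$$

*The cubic term is the paired linear self-attention field*

$$X\mathcal L(G)=\frac12\sum_{h=1}^r\big(XB_hX^*XC_h+XC_hX^*XB_h\big).\tag{8}$$

*(b) Conversely, for any matrices $B_h,C_h$, the potential $\frac12\operatorname{Tr}(G\mathcal L(G))$ generates the field (8).*

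*(c) Equation (6) determines $A$ and the trace-self-adjoint operator $\mathcal L$ uniquely. Under Axiom 3,*

$$A_{R\cdot\Theta}=RA_\Theta R^*,\qquad\mathcal L_{R\cdot\Theta}(M)=R\,\mathcal L_\Theta(R^*MR)\,R^*.$$

*(d) Any complex-linear operator on $M_D(\mathbb C)$ is a sum of at most $D^2$ maps $M\mapsto B_hMC_h$. If it is trace-self-adjoint, it is paired with $r\le D^2$.*

*(e) Under Axiom 4, the leading field consists of a linear feed-forward branch of width $D_{\rm MLP}$ and $H$ pairs of heads of width $D_{\rm A}$, tied by*

$$\mathbf Q_{h+H}\mathbf K_{h+H}^*=\mathbf V_h\mathbf O_h^*,\qquad\mathbf V_{h+H}\mathbf O_{h+H}^*=\mathbf Q_h\mathbf K_h^*.$$

*(f) The lowest Taylor degree of the potential that can couple distinct tokens is four.*

*Proof of (a) and (b).* For any matrices $B_h,C_h$, define $\mathcal L$ by (1). Since $G=\sum_\omega x_\omega^*x_\omega$, cyclicity of the trace gives

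$$\sum_h\sum_{\omega,\nu}(x_\omega B_hx_\nu^*)(x_\nu C_hx_\omega^*)=\sum_h\operatorname{Tr}(GB_hGC_h)=\operatorname{Tr}(G\mathcal L(G)).\tag{9}$$

Moving $X^*$ in direction $Z^*$ moves $G$ in direction $Z^*X$. By the product rule, the variation of $\operatorname{Tr}(GB_hGC_h)$ is

$$\operatorname{Tr}(Z^*XB_hGC_h)+\operatorname{Tr}(GB_hZ^*XC_h)=\operatorname{Tr}\big(Z^*(XB_hGC_h+XC_hGB_h)\big).$$

Summing over $h$ and halving proves (b).

Now take the matrices of Lemma 1. Then $V_2=\operatorname{Tr}(GA)$, whose field is $XA$. By (9), $V_4=\frac12\operatorname{Tr}(G\mathcal L(G))$, whose field is (8). The remainder $V-V(0)-V_2-V_4$ has no Taylor terms below degree six. By Taylor's theorem it is $O(\|X\|_{\mathrm F}^6)$, and its first derivatives are $O(\|X\|_{\mathrm F}^5)$. This proves (a). □

The supplementary clauses (c)–(f) are direct checks, written out in Appendix A.

**What the rotation contributes.** Equations (3) and (4) use only phases and permutations. Under this weaker symmetry, $V_4$ is already a paired-attention potential plus the token-wise term $\sum_\omega[u(x_\omega)-\frac12w(x_\omega,x_\omega)]$. The form of the leading coupling between tokens thus does not depend on any transformation that superposes them. The rotation serves only to remove the token-wise term. It cannot be omitted, since $\sum_\omega\|x_\omega\|^4$ is invariant under phases and permutations but violates (5).

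## 4 COMPARISON OF THE DERIVATIONS

The table compares our argument with the complete proofs in Anonymous (2026, Lemmas 12–13 and Theorem 14).

| Task | Original derivation | Two-token derivation |
|---|---|---|
| Find the quartic term | Cite the classification of invariant tensors | Inspect monomials and apply (5) |
| Construct $\mathcal L$ | Polarize a Gram polynomial and dualize by the trace pairing | Define it from the heads by (1) |
| Find the heads | Reshape $\mathcal L$ and factor a $D^2\times D^2$ matrix | Read the coefficients in (4) |
| Pair the heads | Average the factorization with its adjoint | Apply the product rule |

One could make the original derivation self-contained by inserting an elementary proof of the tensor classification. That would lengthen its first step and leave the other three in place. Working with the polynomial shortens the first step as well. The identity and swap contractions, which a tensor argument must track separately, give the same family of monomials in (4). The rotation is applied only to a pair of equal tokens, so no rotated tensor has to be expanded.

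## 5 RELATED WORKS

The axioms and the statement of Theorem 2 are due to Anonymous (2026). That paper also uses a global phase to remove unbalanced Taylor terms, and our first step applies the same idea to each token separately. Our trace differentiation and our checks of covariance, adjoint averaging, and bottleneck tying are essentially its own. Gai et al. (2026, Proposition 1) show by a reflection argument that a unitarily equivariant field is $X$ times a function of $X^*X$. They note that this gives no Taylor regularity for that function, and they assume such regularity separately. Their Lemma 7 spans linear Gram coefficients by matrix-unit heads, the standard device also used in (4) and in clause (d). In the opposite direction to Lemma 1, Alexandr et al. (2026) start from linear attention and study its coefficients, whose monomials involve at most two tokens.

The invariant-theoretic content of Lemma 1 is the degree-four case of the first fundamental theorem for the unitary group (Weyl, 1939). Treating this case with special changes of basis is an old idea. It appears in the determination of isotropic Cartesian tensors (Jeffreys, 1931), in the description of operators commuting with every $U\otimes U$ (Werner, 1989), and in the computation of fourth moments of Haar unitaries through a plane rotation (Hiai & Petz, 2000). Singh & Nechita (2021) study the matrices that are invariant under diagonal phases alone. Our choice of phases, permutations, and one rotation comes from this tradition. Our contribution is to apply them to the potential so that the classification and the construction of the heads become one step.

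## 6 CONCLUSION AND PERSPECTIVES

The quartic term of a token-isometry-invariant potential is determined by its interaction on two tokens. Grouping the monomials of this interaction gives attention heads, and differentiating pairs them. This proves the leading-field theorem in full without citing invariant theory. Like the original, the result is local and does not cover softmax, masks, or positional inputs. The depth–width estimate of Anonymous (2026, Theorem 7) is independent of the classification and is not treated here.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A EXPANDED PROOFS

*Proof of Theorem 2(c).* Suppose (6) holds with $\mathcal L^\sharp=\mathcal L$. Its quadratic and quartic terms are then $V_2$ and $V_4$. Evaluating them on one and two nonzero tokens gives

$$V_2(x,0,\dots,0)=xAx^*,$$

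$$w(x,y)=\tfrac12\operatorname{Tr}\big(x^*x\,\mathcal L(y^*y)\big)+\tfrac12\operatorname{Tr}\big(y^*y\,\mathcal L(x^*x)\big)=x\,\mathcal L(y^*y)\,x^*.$$

Comparing coefficients determines $A$ and gives $\mathcal L(E_{bc})_{ad}=t_{abcd}$, which determines $\mathcal L$.

Axiom 3 says that $V_{R\cdot\Theta}(X)=V_\Theta(XR)$. Substituting $x_\omega R$ for $x_\omega$ in (2) replaces $A,B_h,C_h$ by $RAR^*,RB_hR^*,RC_hR^*$. The two transformation laws follow from (1) and uniqueness. □

*Proof of Theorem 2(d).* A linear operator has the coordinate form $\mathsf T(M)_{ad}=\sum_{b,c}\tau_{abcd}M_{bc}$. As in (4), put $h=(a,b)$, $B_h=E_{ab}$, and $(C_h)_{cd}=\tau_{abcd}$. Then $\mathsf T(M)=\sum_hB_hMC_h$, with $D^2$ terms. If $\mathsf T=\mathsf T^\sharp$, then also $\mathsf T(M)=\sum_hC_hMB_h$, and the mean of the two expressions is (1). □

*Proof of Theorem 2(e).* Set $(\mathbf Q_{h+H},\mathbf K_{h+H},\mathbf V_{h+H},\mathbf O_{h+H})=(\mathbf V_h,\mathbf O_h,\mathbf Q_h,\mathbf K_h)$ for $1\le h\le H$. The tying relations hold by definition, and Axiom 4 gives

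$$XA+X\mathcal L(G)=X\mathbf W_{\rm in}\mathbf W_{\rm out}^*+\frac1{2\sqrt{D_{\rm A}}}\sum_{h=1}^{2H}(X\mathbf Q_h)(X\mathbf K_h)^*(X\mathbf V_h)\mathbf O_h^*.\qquad\square$$

*Proof of Theorem 2(f).* By Lemma 1, the Taylor terms below degree four sum to $V(0)+\sum_\omega x_\omega Ax_\omega^*$, which separates over tokens. The invariant quartic potential $\frac12(\operatorname{Tr}G)^2$ has field $\|X\|_{\mathrm F}^2X$, each row of which depends on every token. □
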